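# SECONDARY GRADIENT DESCENT AND THE ISING FREE ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooper observed that gradient descent on $L_1=\sum|f_i|$ drifts along its manifold of minima, identified the function this drift minimizes when the gradients $\nabla f_i$ are perpendicular, and asked for that function in general. We determine it in the presence of logistic label noise. It is the free energy of an Ising model with one spin per residual and couplings $\nabla f_i\cdot\nabla f_j$, at a temperature equal to the noise level divided by the step size. Under a nonresonance condition the formula is exact at every temperature, on both sides of the edge of stability. Without that condition it holds up to an explicit error, exponentially small in the temperature. We also prove a converse. Among even convex Lipschitz losses and symmetric analytic noise, the absolute loss with logistic noise is the only pair for which such a function always exists. Every other pair can circle the minima forever.

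## 1. Introduction

In [C18], Cooper studied what gradient descent with constant step size $\tau$ does after it arrives at a manifold $M$ of global minima. Two processes were found to keep moving: descent on $L_1=\sum|f_i|$ without noise, and descent on $L_2=\sum f_i^2$ with noise of size $\epsilon$ in the labels. Both oscillate across $M$, and the oscillation produces a slow drift, called secondary gradient descent. If the hypersurfaces $f_i=0$ meet at right angles, both drifts minimize $K=\operatorname{tr}\nabla^2L_2$. Cooper predicted that without this hypothesis, and for much more general losses, the drift minimizes some other function $J$, and left open what $J$ is.

For smooth losses with label noise, much is now known. The role of $K$ at small step size was established in [BGVV20], [LWA22] and [SSP24]. Damian, Ma and Lee [DML21] found the finite step size version $-\frac1{2\tau}\log\det(I-\frac\tau2\nabla^2L)$. This is valid below the edge of stability $\tau\|\nabla^2L\|=2$, where it blows up. In all these results the motion across $M$ is linear to leading order. For unstable dynamics, Arora, Li and Panigrahi [ALP22] showed that slightly perturbed descent on $\sqrt{L_2}$ reduces the top eigenvalue of $\nabla^2L_2$; see also [J26]. Noise with a specially designed covariance can cause cycling [DML21, LWA22].

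We study Lipschitz losses with label noise, holding $\beta=\tau/\epsilon$ fixed as $\tau\to0$. The motion across $M$ is then nonlinear, and we impose no stability condition on it. This setting includes $L_1$ with noise, the combination that [C18] does not treat.

Our first result, Theorem 1, is that for $L_1$ with $N$ residuals and logistic noise, the function being minimized is

$$J_\beta(q)=\frac1\beta\log\Bigg(2^{-N}\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac\beta4\sum_{i,j}\sigma_i\sigma_j\,\nabla f_i(q)\cdot\nabla f_j(q)\Big)\Bigg).\tag{1.1}$$

The drift is exactly $-\nabla_MJ_\beta$ when the integer combinations of the $\nabla f_i$ are dense in the normal space. In general there is an error of order $\exp(-\pi^2/(4\beta\max_i|\nabla f_i|^2))$.

For perpendicular gradients the spins decouple, and $J_\beta=K/8$ for every $\beta$. For arbitrary gradients $J_\beta\to K/8$ as $\beta\to0$, while $4J_\beta$ tends to the square of the steepest slope of $L_1$ as $\beta\to\infty$. Replacing the spins in (1.1) by standard Gaussians gives the log-determinant formula of [DML21].

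Our second result, Theorem 2, shows that this is the only case in which Cooper's prediction holds for all models, within the class described in Assumption 2. The prediction fails for the Huber loss with any noise in that class, and it fails for $L_1$ with Gaussian noise.

Our third result, Theorem 3, is that when there are many residuals, the edge of stability is the Curie point of the Ising model. Below it $J_\beta$ is comparable to $K$. Above it $J_\beta$ is larger by a factor of order $N$, and measures worst-case sharpness. The error in Theorem 1 is exponentially small in $N$ throughout this transition.

**1.1. Acknowledgements.** Several of our tools are borrowed. The detailed balance identity in Section 5 is of the kind found by Peretto for synchronous spin dynamics [P84]. Related identities occur for up-and-down designs [DF95] and locally balanced proposals [Z20]. Lemma 1 uses the entropy method for random walks [KV83], and related results for rotations are in [CG00]. Lemma 2 is a form of the lattice smoothing estimate of [GPV08]. Section 4 follows the averaging method of [K92]. The mean-field bound in Section 7 is of a standard type; see [BM17].

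## 2. General facts

The motion across $M$ will be a Markov chain on a Euclidean space with finitely many possible steps. Such a chain stays in a countable set, so irreducibility arguments do not identify its invariant measures. The first lemma does this instead.

**Lemma 1.** *Let $S=-S$ be a finite subset of $\mathbb R^d$. Let $P$ be a Markov kernel on $\mathbb R^d$ with steps in $S$, such that $P(x,x+v)>0$ for all $x$ and all $v\in S$. Suppose that $\rho(x)P(x,y)=\rho(y)P(y,x)$ for a bounded, continuous, positive function $\rho$. Then for every invariant probability measure $\mu$, the measure $\hat\mu=\mu/\rho$ is invariant under translation by each $v\in S$.*

**Proof.** Start the chain $X_t$ at a point $x$. Let $p_t$ be the law of $X_t$, and put $e_t=\mathbb E\log(p_t/\rho)(X_t)$. Since $X_t$ takes at most $(t+1)^{|S|}$ values,

$$e_t\ge-|S|\log(t+1)-\log\sup\rho .$$

The probabilities that $(X_t,X_{t+1})$ and $(X_{t+2},X_{t+1})$ equal a given pair $(y,z)$ have ratio

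$$\frac{p_t(y)P(y,z)}{p_{t+1}(z)P(z,y)}=\frac{(p_t/\rho)(y)}{(p_{t+1}/\rho)(z)}.$$

So the relative entropy of these two laws is $e_t-e_{t+1}$. For measurable $\phi$ with $|\phi|\le1$, the inequalities of Pinsker and Cauchy–Schwarz give

$$\frac1T\sum_{t<T}\big|\mathbb E\phi(X_t,X_{t+1})-\mathbb E\phi(X_{t+2},X_{t+1})\big|\le\sqrt{2(e_0-e_T)/T}\longrightarrow0 .$$

Integrate over $x$ with respect to $\mu$ and use bounded convergence. It follows that in the stationary chain, $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. Testing this with

$$\phi(y,z)=\frac{\mathbf 1_B(y)\,\mathbf 1_{z=y+v}}{\rho(y)P(y,y+v)}$$

gives $\hat\mu(B)=\hat\mu(B+v)$. ∎

The second lemma says that a wide Gaussian barely distinguishes a periodic measure from Lebesgue measure.

**Lemma 2.** *Let $\hat\mu$ be a Radon measure on $\mathbb R^d$, invariant under $d$ linearly independent translations of length at most $r$. Put $\Theta(c)=\int e^{-|s-c|^2/\beta}\hat\mu(ds)$. Then*

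$$\inf\Theta\ge\big(1-5d\,e^{-\pi^2\beta/r^2}\big)\sup\Theta .$$

**Proof.** We may assume $x=e^{-\pi^2\beta/r^2}\le1/5$, so that $\eta=2\sum_{j\ge1}x^{j^2}\le5x/2$. For $0<b\le r$ and $y\in\mathbb R$, Poisson summation shows that $\sum_ke^{-(y+kb)^2/\beta}$ lies between $(1\pm\eta)\sqrt{\pi\beta}/b$.

Call the translations $v_1,\dots,v_d$, and use their Gram–Schmidt basis as coordinates. Sum the Gaussian over $y+\sum k_jv_j$, first over $k_1$, then over $k_2$, and so on. Each sum has the form just estimated. The total therefore lies between $C(1\pm\eta)^d$, with $C$ independent of $y$. Now integrate over a fundamental domain, and use $\big(\frac{1-\eta}{1+\eta}\big)^d\ge1-2d\eta$. ∎

## 3. Notation and assumptions

Let $f=(f_1,\dots,f_N)$ be a smooth map on an open subset of $\mathbb R^n$, and write $a_i=\nabla f_i(q)$.

**Assumption 1.** The set $M\subset f^{-1}(0)$ is an embedded submanifold of codimension $d\ge1$. At each $q\in M$, the vectors $a_i$ span the normal space $\mathcal N_q$.

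We call $(f,M)$ a *model*. It is *regular* if $N=d$, as in [C18]. A point $q\in M$ is *nonresonant* if the image of $Df(q)$ contains no nonzero integer vector. By Kronecker's theorem, this means that $\sum\mathbb Za_i$ is dense in $\mathcal N_q$. A model is nonresonant if all its points are.

Nonresonance requires $N>d$. It holds almost surely if $f(w)=XF(w)-y$, where the data matrix $X$ has a density and has more rows than columns. Any model becomes nonresonant when $f$ is replaced by $(f,\alpha f)$ with $\alpha>0$ irrational, which only multiplies $L_1$ by $1+\alpha$.

We write $\Pi_q$ for orthogonal projection to $T_qM$, and $\nabla_M=\Pi_q\nabla$. We also put

$$G=(a_i\cdot a_j)_{i,j},\qquad\gamma=\max_i|a_i|^2,\qquad a_\sigma=\sum_i\sigma_ia_i,\qquad K_\sigma=\tfrac14|a_\sigma|^2 .$$

**Assumption 2.** The loss $\ell:\mathbb R\to\mathbb R$ is even, convex, Lipschitz and nonconstant. The noise has a positive even density $\varphi$, which extends holomorphically to a strip $|\operatorname{Im}z|<c$ and satisfies $\int\sup_{|y|<c}|\varphi(x+iy)|\,dx<\infty$.

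Gaussian, logistic and Cauchy noise all qualify. Let $\psi=\ell'$, and let the $\xi_{t,i}$ be independent with density $\varphi$. We consider the iteration

$$w_{t+1}=w_t-\tau\sum_ig_{t,i}\nabla f_i(w_t),\qquad g_{t,i}=\psi\big(f_i(w_t)/\epsilon+\xi_{t,i}\big).\tag{3.1}$$

This is a gradient step on $\sum_i\epsilon\,\ell\big((f_i+\epsilon\xi_{t,i})/\epsilon\big)$. For $\ell(x)=|x|$, that function is $\sum_i|f_i+\epsilon\xi_{t,i}|$.

Let $\nu_u$ be the law of $\psi(u+\xi)$. For bounded measurable $\phi$, the integral $\int\phi\,d\nu_u=\int\phi(\psi(x))\varphi(x-u)\,dx$ is bounded and holomorphic for $u$ in a strip. So its derivatives are bounded on $\mathbb R$, and $u\mapsto\nu_u$ is Lipschitz in total variation. The mean $m(u)$ of $\nu_u$ is odd and bounded, and $m'(u)=\int\varphi(x-u)\,d\psi(x)>0$. Hence

$$u\,m(u)\ge c\min(u^2,|u|).\tag{3.2}$$

Fix $\beta=\tau/\epsilon$, a relatively compact open set $U\subset M$, and a point $q_*\in U$. Start (3.1) within $O(\tau)$ of $q_*$. In tubular coordinates, write

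$$w_t=q_t+\epsilon s_t,\qquad q_t\in M,\quad s_t\in\mathcal N_{q_t}.$$

Let $\zeta$ be the first time that $q_t\notin U$ or $\epsilon|s_t|\ge r_0$, where $r_0$ is a small constant. Let $q^\tau(\theta)$ be the piecewise linear path that equals $q_{t\wedge\zeta}$ at the slow time $\theta=t\tau^2$.

We say that *every limit path* has a property if that property holds almost surely, until the path leaves $U$, under every subsequential limit of the laws of $q^\tau$ as $\tau\to0$.

## 4. Preliminary calculations

We first reduce the slow motion to an average over the fast motion. Let $t<\zeta$, evaluate the $a_i$ at $q_t$, and put $\tilde s=s_t-\beta\sum g_{t,i}a_i$. Taylor expansion gives

$$w_{t+1}=q_t+\epsilon\tilde s-\tau\epsilon\sum_ig_{t,i}\nabla^2f_i(q_t)s_t+O(\tau^3|s_t|^2).$$

The nearest point projection to $M$ sends $q_t+\epsilon\tilde s$ to $q_t$. On the segment from that point to $w_{t+1}$, its derivative is $\Pi_{q_t}+O(\tau(1+|s_t|))$. Therefore

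$$q_{t+1}=q_t-\frac{\tau^2}\beta\Pi_{q_t}\sum_ig_{t,i}\nabla^2f_i(q_t)s_t+O\big(\tau^3(1+|s_t|^2)\big).\tag{4.1}$$

We also have

$$s_{t+1}=\tilde s+O(\tau|s_t|),\qquad f_i(w_t)/\epsilon=a_i\cdot s_t+O(\tau|s_t|^2).\tag{4.2}$$

The increments of $s_t$ are bounded. With $u=f(w_t)/\epsilon$, the conditional mean of $s_t\cdot(s_{t+1}-s_t)$ is $-\beta\sum u_im(u_i)+O(r_0|s_t|)$. If $r_0$ is small, Assumption 1 gives $|u|\ge c|s_t|$, and (3.2) bounds this mean by $C-c|s_t|$.

Let $W(s)=\exp(\kappa\sqrt{1+|s|^2})$ with $\kappa$ small. A second order expansion now gives $\mathbb E[W(s_{t+1})\mid w_0,\dots,w_t]\le(1-c)W(s_t)+C$ for $t<\zeta$. So, uniformly in small $\tau$,

$$\sup_t\mathbb E[W(s_t);\,t\le\zeta]\le C.\tag{4.3}$$

Fix $T$. By a union bound, the maximum of $\epsilon|s_t|$ over $t\le\zeta\wedge T\tau^{-2}$ tends to zero in probability.

Define the *frozen chain* $P_q$ on $\mathcal N_q$ by

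$$s'=s-\beta\sum_ig_ia_i,\qquad g_i\sim\nu_{a_i\cdot s}\text{ independently},$$

and define

$$V(q,s)=-\frac1\beta\,\Pi_q\sum_im(a_i\cdot s)\nabla^2f_i(q)s .$$

By (4.1) and (4.3), for $t\le T\tau^{-2}$ the difference

$$q_{t\wedge\zeta}-q_0-\tau^2\sum_{k<t\wedge\zeta}V(q_k,s_k)$$

is a martingale of variance $O(\tau^2)$, plus a remainder whose supremum has mean $O(\tau)$. The same estimates bound $\mathbb E\int_0^T|\dot q^\tau|^2$, so the paths $q^\tau$ are tight.

Consider the occupation measures

$$\Gamma^\tau=\tau^2\sum_{t<\zeta\wedge T\tau^{-2}}\delta_{(t\tau^2,q_t,s_t)}.$$

By (4.3) they are tight, and $|s|$ is uniformly integrable with respect to their means. Take a joint subsequential limit $(q,\Gamma,Z)$ of $(q^\tau,\Gamma^\tau,\tau^2\zeta\wedge T)$. Then $Z=T$ or $q(Z)\notin U$. Moreover,

$$\Gamma=\mathbf 1_{\theta<Z}\,d\theta\,\delta_{q(\theta)}\,\mu_\theta(ds)$$

for probability measures $\mu_\theta$ on $\mathcal N_{q(\theta)}$, and $\dot q=\int V(q,s)\mu_\theta(ds)$ for almost every $\theta<Z$.

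Finally, let $\phi(\theta,s)$ be smooth with compact support in $\mathbb R\times\mathbb R^n$. The sum

$$\tau^2\sum_{t<\zeta\wedge T\tau^{-2}}\big[\phi((t+1)\tau^2,s_{t+1})-\phi(t\tau^2,s_t)\big]$$

telescopes to $O(\tau^2)$. Replacing each term by its conditional mean changes the sum by a martingale of variance $O(\tau^2)$. By (4.2) and the Lipschitz property of $\nu_u$, that conditional mean is

$$(P_{q_t}\phi-\phi)(t\tau^2,s_t)+O\big(\tau(1+|s_t|^2)\big).$$

Hence $\int(P_q\phi-\phi)\,d\Gamma=0$. Using a countable dense family of $\phi$, we see that $\mu_\theta$ is invariant for almost every $\theta$. We record the outcome.

**Lemma 3.** *Under Assumptions 1 and 2, the laws of $q^\tau$ are tight. Every limit path is absolutely continuous, and for almost every $\theta$ it satisfies $\dot q=\int V(q,s)\mu_\theta(ds)$, where $\mu_\theta$ is an invariant probability measure of $P_{q(\theta)}$ with finite first moment.*

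## 5. L1 with logistic noise

Now take $\ell(x)=|x|$ and $\varphi(x)=1/(2\cosh^2x)$, so that $m=\tanh$. In the frozen chain the multipliers $g_i$ form a sign vector $\sigma$. The step is $s'=s-\beta a_\sigma$, and

$$\mathbb P(\sigma\mid s)=\frac{e^{a_\sigma\cdot s}}{\prod_i2\cosh(a_i\cdot s)}.$$

Put $\rho(s)=e^{-|s|^2/\beta}\prod_i2\cosh(a_i\cdot s)$. Then

$$\rho(s)\,\mathbb P(\sigma\mid s)=e^{-s\cdot s'/\beta}=e^{\beta K_\sigma}\,e^{-|s-\beta a_\sigma/2|^2/\beta}.\tag{5.1}$$

The middle expression is unchanged by the involution $(s,\sigma)\mapsto(s',-\sigma)$. So the frozen chain satisfies detailed balance with respect to $\rho$, whatever the value of $\beta$.

Let $\mu$ be an invariant probability measure with finite first moment. By Lemma 1, $\hat\mu=\mu/\rho$ is invariant under translation by each $\beta a_\sigma$. The involution therefore preserves the stationary law of $(s,\sigma)$. In particular $\mathbb E[\sigma_is]=-\mathbb E[\sigma_is']$, and so

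$$\mathbb E[\sigma_is]=\tfrac12\mathbb E[\sigma_i(s-s')]=\tfrac\beta2\,\mathbb E[\sigma_ia_\sigma].$$

Since $\nabla K_\sigma=\frac12\sum_i\sigma_i\nabla^2f_i\,a_\sigma$, we obtain

$$\int V\,d\mu=-\sum_\sigma p_\sigma\nabla_MK_\sigma,\tag{5.2}$$

where $p_\sigma$ is the stationary probability of $\sigma$. With $\Theta$ as in Lemma 2, the last expression in (5.1) gives

$$p_\sigma=e^{\beta K_\sigma}\,\Theta(\beta a_\sigma/2).$$

On the other hand, differentiating (1.1) gives

$$\nabla_MJ_\beta=\sum_\sigma p^*_\sigma\nabla_MK_\sigma,\qquad p^*_\sigma=\frac{e^{\beta K_\sigma}}{\sum_{\sigma'}e^{\beta K_{\sigma'}}}.$$

It remains to compare $p$ with the Ising measure $p^*$. Subtracting two sign vectors that differ only in place $i$ shows that $\hat\mu$ is invariant under translation by $2\beta a_i$.

If $q$ is nonresonant, these translations generate a dense group. Then $\hat\mu$ is a multiple of Lebesgue measure, $\Theta$ is constant, and $p=p^*$.

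For general $q$, choose a basis of $\mathcal N_q$ among the $a_i$ and apply Lemma 2 with $r=2\beta\sqrt\gamma$. This gives $p_\sigma\ge(1-5d\,e^{-\pi^2/(4\beta\gamma)})p^*_\sigma$ for all $\sigma$. Hence

$$\sum_\sigma|p_\sigma-p^*_\sigma|\le10d\,e^{-\pi^2/(4\beta\gamma)}.$$

Combining these facts with (5.2) and Lemma 3 yields our first theorem. Its last assertion follows because a smooth vector field has unique trajectories.

**Theorem 1.** *Run gradient descent on $L_1$ with logistic label noise, for any model satisfying Assumption 1 and any $\beta=\tau/\epsilon>0$. At almost every time, every limit path satisfies*

$$|\dot q+\nabla_MJ_\beta(q)|\le10d\,e^{-\pi^2/(4\beta\gamma(q))}\max_\sigma|\nabla_MK_\sigma(q)|,$$

*and the left side is zero if $q$ is nonresonant.*

*For a nonresonant model, $w_{\lfloor\theta/\tau^2\rfloor}$ converges in probability to the gradient flow of $J_\beta$ on $M$ started at $q_*$. The convergence is uniform on each interval $[0,T]$ during which that flow stays in $U$.*

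By Jensen's inequality,

$$J_\beta\ge J_0:=\tfrac14\operatorname{tr}G=K/8,$$

with equality exactly when the gradients are pairwise perpendicular. For two residuals, the correction is

$$J_\beta=\frac K8+\frac1\beta\log\cosh\Big(\frac\beta2\,\nabla f_1\cdot\nabla f_2\Big).$$

As $\beta\to\infty$, $J_\beta$ tends to $\max_\sigma K_\sigma=\frac14\max_{|v|=1}\|Df(q)v\|_1^2$.

Note also that the free energy of the nonresonant model $(f,\alpha f)$ converges, with its derivatives, to that of $f$ as $\alpha\to0$. So for any model, repeating each residual with a small irrational weight and independent noise realizes the flow of $J_\beta$ as accurately as desired.

## 6. Other losses and other noise

We return to a general pair $(\ell,\varphi)$ satisfying Assumption 2. Our aim is to show that, unless it is the pair of Section 5, some model has limit paths that rotate forever. We will expand the drift in powers of $\beta$, show that only one pair makes every term a gradient, and turn a term that is not a gradient into a rotation.

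Two rescalings are available. Replacing $\psi(x)$ by $c\psi(x/c')$ and $\xi$ by $c'\xi$ only multiplies $\tau$ and $\epsilon$ by constants. So we may assume that $m'(0)=1$ and that $\nu_0$ has variance $1$. Multiplying $f$ by $c>0$ has the same effect as replacing $(\tau,\epsilon)$ by $(c\tau,\epsilon/c)$. So a rotating model for one value of $\beta$ gives a rotating model for every value.

**6.1. Expansion of the drift.** Let $A(\chi)$ be a smooth $2\pi$-periodic family of injective $N\times d$ matrices. In cylindrical coordinates $(r,\chi,x)$ on $\mathbb R^2\times\mathbb R^{d-1}$, let $f$ be the product of $A(\chi)$ with the vector $(r-1,x)$. This is a model in which $M$ is the unit circle and the $a_i$ are the rows of $A$. Lemma 3 becomes

$$-\beta\dot\chi=\int m(As)\cdot A's\;\mu(ds),\tag{6.1}$$

where $m$ acts on each coordinate.

Put $s=\sqrt\beta\,y$. The estimates below hold for small $\beta$, uniformly over compact sets of injective matrices and over all invariant probability measures $\mu$ of the frozen chain $P$.

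For $W=\exp\sqrt{1+|y|^2}$, Taylor's formula and (3.2) give

$$PW\le W\Big(1-c\,\frac{\min(\beta|y|^2,\sqrt\beta|y|)}{\sqrt{1+|y|^2}}+C\beta\Big)\le(1-\beta)W+C'\beta .$$

Iterating this and integrating truncations of $W$ shows that $\int W\,d\mu\le C'$. So each moment of $y$ is bounded.

Let $\Lambda(t,u)=\log\int e^{tg}\nu_u(dg)$. This function is real analytic on $\mathbb R^2$, vanishes at $t=0$, and is unchanged by $(t,u)\mapsto(-t,-u)$. Write its Taylor series as $\sum_{r\ge1}\Lambda_r$, with $\Lambda_r$ homogeneous of degree $2r$. Also write $h(u)=\int_0^um=\sum_{r\ge1}h_ru^{2r}$ near $0$. Our normalization says that $\Lambda_1=tu+t^2/2$ and $h_1=1/2$.

The moments of $\nu_u$ have bounded derivatives. So for each polynomial $\phi$ and each $R$,

$$P\phi=\phi+\sum_{r=1}^R\beta^r\mathcal L_r\phi+O\big(\beta^{R+1}(1+|y|)^C\big).$$

Here $\mathcal L_r\phi$ is a polynomial in $y$ and $A$, determined by the formal identity

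$$\Big(1+\sum_{r\ge1}\beta^r\mathcal L_r\Big)e^{t\cdot y}=\exp\Big(t\cdot y+\sum_{r\ge1}\beta^r\sum_i\Lambda_r(-a_i\cdot t,\,a_i\cdot y)\Big).\tag{6.2}$$

In particular, $\mathcal L_1=-(A^TAy)\cdot\nabla+\frac12\nabla\cdot A^TA\nabla$. Its first term is invertible on homogeneous polynomials of each positive degree, and its second term lowers the degree. Thus there is a unique formal series $\langle\cdot\rangle=\sum_{j\ge0}\beta^j\langle\cdot\rangle_j$ of linear functionals on polynomials such that

$$\langle1\rangle=1,\qquad\sum_{r\ge1}\beta^r\langle\mathcal L_r\phi\rangle=0 .\tag{6.3}$$

Its coefficients are smooth in $A$.

We claim that $\int\phi\,d\mu=\sum_{j<R}\beta^j\langle\phi\rangle_j+O(\beta^R)$ for every $R$ and every polynomial $\phi$. The case $R=0$ is the moment bound. Given the claim for $R$, the identity $\int(P\phi-\phi)\,d\mu=0$ gives it with $R+1$ for each polynomial $\mathcal L_1\phi$. These polynomials and the constants span all polynomials, which completes the induction.

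It follows that

$$\int m(As)\cdot A's\;\mu(ds)=\sum_{j=1}^R\beta^j\omega_j(A)[A']+O(\beta^{R+1}|A'|),\tag{6.4}$$

where the $\omega_j$ are smooth one-forms on the space of injective matrices, defined by

$$\sum_j\beta^j\omega_j=\sum_r\beta^rh_r\Big\langle\mathrm d_A\sum_i(a_i\cdot y)^{2r}\Big\rangle .$$

Since $\langle yy^T\rangle_0=I/2$, we have $\omega_1=\frac14\mathrm d\operatorname{tr}A^TA$. So Cooper's function always governs the leading term.

**6.2. When all the forms are closed.** Suppose that for $d=1$ and all $N$, every $\omega_j$ is closed. We will deduce that

$$\Lambda(t,u)=h(u+t)-h(u).\tag{6.5}$$

Put $p_r=\sum_ia_i^{2r}$, and give $p_r$ weight $r$. By (6.2) and (6.3), each $\langle y^k\rangle_j$ is a polynomial of weight $j$ in $p_1^{-1},p_1,p_2,\dots$, and this polynomial does not depend on $N$. The weight records the power of $\beta$, so we may set $\beta=1$. We regard $\langle y^k\rangle$ as a formal power series in $p_2,p_3,\dots$ whose coefficients are Laurent series in $p_1$.

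In these terms, $\sum\omega_j=\sum_rh_r\langle y^{2r}\rangle\,\mathrm dp_r$. The functions $p_1,\dots,p_N$ are local coordinates at a generic point of $\mathbb R^N$, and $N$ is arbitrary. So closedness implies

$$\frac12\frac{\partial\langle y^2\rangle}{\partial p_k}=h_k\frac{\partial\langle y^{2k}\rangle}{\partial p_1}\qquad(k\ge2).\tag{6.6}$$

Put $z=1-p_1$ and $v=1/(1+z)$. Equation (6.3) now reads, coefficientwise in $t$,

$$\langle e^{ty}\rangle=\Big\langle\exp\Big(zty+\tfrac12p_1t^2+\sum_{r\ge2}p_r\Lambda_r(-t,y)\Big)\Big\rangle .\tag{6.7}$$

At $p_2=p_3=\dots=0$, the solution is the law of a centered Gaussian $Y$ of variance $v$.

Fix $l\ge2$, and let $[\phi]_l$ denote the coefficient of the monomial $p_l$ in $\langle\phi\rangle$. Write $[e^{ty}]_l=e^{vt^2/2}R(t)$, so that $R(0)=0$. The coefficient of $p_l$ in (6.7) gives

$$R(t)-R(zt)=\mathbb E\,\Lambda_l(-t,Y+zvt).$$

Because $\partial_t\Lambda(0,u)=h'(u)$, there are real numbers $c_i$, with $c_1=0$, such that

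$$\Lambda_l(t,u)=h_l\big((u+t)^{2l}-u^{2l}\big)+\sum_{i=1}^{2l}c_it^iu^{2l-i}.$$

To prove (6.5), we must show that they all vanish. Let $Q_j$ be the coefficient of $t^{2j}$ in the even polynomial $\sum_ic_i(-t)^i\,\mathbb E(Y+zvt)^{2l-i}$. Since $zv=1-v$, each $Q_j$ is a polynomial in $v$, and

$$R(t)=h_l\,\mathbb E\big[(Y+vt)^{2l}-Y^{2l}\big]+\sum_{j=1}^l\frac{Q_j}{1-z^{2j}}\,t^{2j}.\tag{6.8}$$

In particular, each $[y^k]_l$ is a rational function of $z$, and its nonreal poles are simple.

First take $k=l$ in (6.6), and set $p_2=p_3=\dots=0$. By (6.8), the left side is

$$h_l\,l\,(2l-1)!!\,v^{l+1}+\frac{Q_1}{1-z^2}.$$

Since $\partial v/\partial p_1=v^2$, the right side is $h_l\,l\,(2l-1)!!\,v^{l+1}$. So $Q_1=c_2\,\mathbb EY^{2l-2}$ vanishes, and $c_2=0$.

Now suppose that some $c_i$ is nonzero. Let $j\ge2$ be the least index with $(c_{2j-1},c_{2j})\ne(0,0)$. Then

$$Q_j=\big(c_{2j}-(2l-2j+1)\,c_{2j-1}\,zv\big)\,\mathbb EY^{2l-2j}.$$

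At $z_0=\exp(\pi\sqrt{-1}/j)$, the number $zv=z_0/(1+z_0)$ is not real. Hence $Q_j(z_0)\ne0$. If we write $R=\sum R_it^{2i}$, then $R_j$ has a pole at $z_0$. For $k\ge l$,

$$[y^{2k}]_l=\frac{(2k)!}{k!}\Big(\frac v2\Big)^k\sum_{i=1}^l\Big(\frac2v\Big)^iR_i\;k(k-1)\cdots(k-i+1).$$

The residue of the sum at $z_0$ is a nonzero polynomial in $k$. So $[y^{2k}]_l$ has a pole at $z_0$ for all large $k$.

The analytic function $m$ is bounded and nonconstant, so infinitely many $h_k$ are nonzero. Choose a large $k>l$ with $h_k\ne0$. The coefficient of $p_l$ on the right side of (6.6) then has a double pole at $z_0$.

The left side cannot match this. Indeed, the coefficient of $t^2$ in (6.7) gives an identity

$$(1-z^2)\langle y^2\rangle=p_1+\sum_{r\ge2}p_r\langle\phi_r\rangle+\sum_{r,r'\ge2}p_rp_{r'}\langle\phi_{rr'}\rangle,$$

where $\phi_r$ and $\phi_{rr'}$ are polynomials in $y$ and $z$. The coefficient of $p_kp_l$ on the right is $[\phi_k]_l+[\phi_l]_k$ plus a Gaussian expectation. It has at most a simple pole at $z_0$, and $z_0^2\ne1$. This is a contradiction.

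So the two sides of (6.5) have the same Taylor series, and by analyticity they agree on $\mathbb R^2$.

**6.3. Identifying the loss and the noise.** Equation (6.5) says that $\nu_u(dg)=e^{ug-h(u)}\nu_0(dg)$. Let $\bar g=\sup\psi$, and let $F$ be the distribution function of the noise.

For $|c|<\bar g$, the set $\{\psi>c\}$ is a half-line with a finite endpoint $x_c$. So $\nu_u(g>c)=F(u-x_c)$. Let $c^+\in[c,\bar g]$ be the essential infimum of $g$ on $\{g>c\}$ under $\nu_0$. The exponential form of $\nu_u$ gives

$$\lim_{u\to-\infty}\frac1u\log F(u-x_c)=c^++\bar g .$$

The left side does not depend on $c$. Letting $c\to\bar g$, we find that $c^+=\bar g$ for every $c$. Thus $\nu_0$ is carried by $\{\pm\bar g\}$, and our normalization gives $\bar g=1$.

Since $\varphi>0$, it follows that $\psi=\operatorname{sgn}$ almost everywhere. Then $h(t)=\Lambda(t,0)=\log\cosh t$, and $2F-1=m=\tanh$. This is the pair of Section 5.

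**6.4. A rotating model.** Assume from now on that we have any other pair. Then some $\omega_j$ is not closed for $d=1$. By Stokes' theorem, there is a loop of columns $a(\chi)$, in a small ball in $\mathbb R^N\setminus\{0\}$, with $\oint\omega_j\ne0$.

We first replace this loop by a loop of square matrices. Choose a smooth periodic matrix $B(\chi)$ whose columns are an orthonormal basis of $a(\chi)^\perp$. Put $A_\delta=(a,\delta B)$, which is invertible for $\delta\ne0$. Write $y=(y_1,y_\perp)$ accordingly.

We claim that the moments $\langle y^\kappa\rangle_i$ for $A_\delta$ extend smoothly to $\delta=0$. By (6.3),

$$\big(\kappa_1|a|^2+|\kappa_\perp|\delta^2\big)\langle y^\kappa\rangle_i=\tfrac12\big\langle(|a|^2\partial_1^2+\delta^2\Delta_\perp)y^\kappa\big\rangle_i+\sum_{r=2}^{i+1}\langle\mathcal L_ry^\kappa\rangle_{i+1-r}.$$

Use induction on $i$ and then on $|\kappa|\ge1$, so that the right side is smooth. If $\kappa_1>0$, we can divide. If $|\kappa|$ is odd, the moment vanishes by the symmetry $y\mapsto-y$.

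In the remaining case, $y^\kappa$ is an even monomial in $y_\perp$. The right side vanishes at $\delta=0$, since the operators $\mathcal L_r$ then annihilate functions of $y_\perp$. It is also even in $\delta$, since changing the sign of $\delta$ amounts to changing the sign of $y_\perp$. So it is divisible by $\delta^2$, and the claim follows.

At $\delta=0$, the recursion for the powers of $y_1$ is the recursion for the column $a$. Hence $\omega_j(A_\delta)[A_\delta']\to\omega_j(a)[a']$ uniformly in $\chi$. Fix a small $\delta>0$ such that $\oint\omega_j\ne0$ along $A_\delta$. This loop defines a regular model. Appending the rows of $\alpha A_\delta$, with $\alpha$ small and irrational, gives a nonresonant model. Its integral is still nonzero by continuity, because zero rows contribute nothing.

Let $A$ be either loop. Redefine $j$ to be the least index for which $\bar\omega=\frac1{2\pi}\oint\omega_j$ is nonzero, and put

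$$\Omega=\sum_{i\le j}\beta^i\omega_i(A)[A'].$$

The mean of $\Omega$ is $\beta^j\bar\omega$, but its lower order terms could still trap the path. We cancel them by adding one normal direction.

Let $e=1$ in the regular case, and $e=(1,\sqrt2)^T$ in the nonresonant case. Consider the block diagonal loop $\operatorname{diag}(A(\chi),b(\chi)e)$ with $b>0$. It is regular or nonresonant, respectively. Its frozen chain is a product, so the two marginals of any invariant measure are invariant. By (6.1) and (6.4),

$$-\beta\dot\chi=\Omega(\chi)+\beta\frac{d}{d\chi}S(b(\chi))+O(\beta^{j+1}),\tag{6.9}$$

provided that $b$, $1/b$ and $b'$ are bounded independently of $\beta$. Here

$$S(b)=\int_1^b\sum_{i\le j}\beta^{i-1}\omega_i(xe)[e]\,dx=\tfrac14|e|^2(b^2-1)+O(\beta),$$

with the error measured in $C^1$ on compact subsets of $(0,\infty)$. Define $b$ by

$$S(b(\chi))=C_0-\frac1\beta\int_0^\chi(\Omega-\beta^j\bar\omega).$$

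The right side is periodic and bounded in $C^1$ uniformly in small $\beta$. Choose $C_0$ so that it is at least $1$. For small $\beta$ there is then a smooth periodic solution $b$ with the required bounds. Now (6.9) becomes

$$\dot\chi=-\beta^{j-1}\bar\omega+O(\beta^j).$$

For small $\beta$, this has a fixed sign and is bounded away from zero. Together with the rescalings at the start of the section and Theorem 1, this gives the classification.

**Theorem 2.** *Fix $\beta>0$ and a pair $(\ell,\varphi)$ satisfying Assumption 2. The following are equivalent.*

1. *For every nonresonant model, the limit paths are gradient flow lines of some function on $M$.*
2. *Up to an additive constant, $\ell$ is a multiple of $|x|$, and the noise is logistic.*

*If (2) fails, there are both a regular model and a nonresonant model in which $M$ is a circle and every limit path goes around $M$ forever, in a fixed direction and with speed bounded below. In these models, no function on $M$ decreases strictly along a limit path.*

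## 7. L1 at the edge of stability

We go back to the setting of Section 5. The noisy loss has mean

$$\bar L=\epsilon\sum_i\log\big(2\cosh(f_i/\epsilon)\big).$$

Let $\lambda$ be the largest eigenvalue of $G$. At $q\in M$ we have $\tau\|\nabla^2\bar L\|=\beta\lambda$. So the edge of stability, in the sense of [CKLKT21], is at $\beta\lambda=2$.

Put $b=N\beta\gamma$. This stays bounded as $N$ grows if the gradients are bounded and the loss is averaged over the data, with a fixed ratio of step size to noise. The exponential in Theorem 1 equals $e^{-\pi^2N/(4b)}$, while $\beta\lambda$ can be as large as $b$. So even for regular models, Theorem 1 remains accurate well past the edge of stability.

Let $Z$ be a centered Gaussian with covariance $\frac\beta2I$. Then $e^{\beta K_\sigma}=\mathbb Ee^{a_\sigma\cdot Z}$, and so

$$e^{\beta J_\beta}=\mathbb E\prod_i\cosh(a_i\cdot Z).\tag{7.1}$$

If $\beta\lambda<2$, the inequality $\cosh u\le e^{u^2/2}$ gives

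$$J_\beta\le-\frac1{2\beta}\log\det\Big(I-\frac\beta2G\Big)\le\frac{J_0}{1-\beta\lambda/2}.$$

To describe the other side of the threshold, define

$$\Phi=\max_s\Big(\sum_i\log\cosh(a_i\cdot s)-\frac{|s|^2}\beta\Big).$$

With $f$ linearized at $q$, the number $\epsilon\Phi$ is the maximum of $\bar L(q+x)-\bar L(q)-|x|^2/\tau$. It is thus a measure of worst-case sharpness. It vanishes if $\beta\lambda\le2$. Since $\beta K_\sigma\ge a_\sigma\cdot s-|s|^2/\beta$ for all $s$, we always have $\beta J_\beta\ge\Phi$.

Suppose $\beta\lambda>2$. Take $s$ along a top eigenvector of $\sum a_ia_i^T$, and use $\log\cosh u\ge u^2/2-u^4/12$. This gives

$$\Phi\ge\max_x\Big[\Big(\frac\lambda2-\frac1\beta\Big)x^2-\frac{\gamma\lambda}{12}x^4\Big]=\frac{3\lambda}{4\gamma}\Big(1-\frac2{\beta\lambda}\Big)^2\ge\frac{3N}{2b}\Big(1-\frac2{\beta\lambda}\Big)^2 .$$

For comparison, $\beta J_0\le b/4$.

For a matching upper bound, put $\kappa=N^{-1/2}$. Let $E$ be the span of the eigenvectors of $\sum a_ia_i^T$ with eigenvalue greater than $\kappa/\beta$. Then $\dim E\le b/\kappa$. Let $\hat a_\sigma$ be the projection of $a_\sigma$ to $E$. Since $\beta|a_\sigma-\hat a_\sigma|^2\le\kappa N$ and $\beta|a_\sigma|^2\le bN$,

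$$\beta K_\sigma\le\tfrac14(1-\kappa)\beta|\hat a_\sigma|^2+\tfrac14\kappa N(1+b).$$

Repeat the computation (7.1) on $E$, with a Gaussian $Z$ of covariance $\frac12(1-\kappa)\beta I$. The product of hyperbolic cosines is at most $e^{\Phi+|Z|^2/\beta}$, whose mean is $e^\Phi\kappa^{-\dim E/2}$. Taking logarithms completes the proof of the following.

**Theorem 3.** *At every $q\in M$, with $b=N\beta\gamma$,*

$$0\le\beta J_\beta-\Phi\le\tfrac14\sqrt N\,(1+b+b\log N).$$

*If $\beta\lambda<2$, then $\Phi=0$ and $J_0\le J_\beta\le J_0/(1-\beta\lambda/2)$. If $\beta\lambda>2$, then*

$$\Phi\ge\frac{3N}{2b}\Big(1-\frac2{\beta\lambda}\Big)^2\qquad\text{and}\qquad J_\beta\ge\frac{6N}{b^2}\Big(1-\frac2{\beta\lambda}\Big)^2J_0 .$$

This transition changes which minimum is found. Consider the regular model

$$f_i=x_0^2+\sqrt N\,x_i^2-1\qquad(1\le i\le N),$$

with all coordinates positive. Each label can be fitted by the shared parameter $x_0$ or by its own parameter $x_i$. The curve $M$ is parametrized by the shared fraction $r=x_0^2\in(0,1)$. With $S=\sum\sigma_i$,

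$$K_\sigma=rS^2+(1-r)N^{3/2}.$$

For $N>1$, Cooper's function $K$ is decreasing in $r$, so it predicts that $r\to1$.

Now take $\beta=c/N$ with $c>1/2$. Then $\beta\lambda=4cr+O(N^{-1/2})$, so for large $N$ the edge of stability is at $r_*=1/(2c)$. We have

$$\frac{dJ_\beta}{dr}=\frac NcF'(r)-N^{3/2},\qquad F(r)=\log\Big(2^{-N}\sum_\sigma e^{crS^2/N}\Big).$$

The function $F$ is convex and nonnegative, with $F(0)=0$. Apply the bounds of Theorem 3 to the Gram matrix with all entries $4r$. They show that $F(r)$ is bounded in $N$ for $r<r_*$, and is at least of order $N$ for $r>r_*$.

By convexity, $dJ_\beta/dr=-N^{3/2}+O(N)$ on compact subsets of $(0,r_*)$, while $dJ_\beta/dr$ is at least of order $N^2$ on compact subsets of $(r_*,1)$. Since $\gamma\le4\sqrt N$, the error in Theorem 1 changes these values by $O(N^3e^{-\pi^2\sqrt N/(16c)})$.

So for small $\delta>0$ and large $N$, every limit path starting in $(\delta,1-\delta)$ enters $[r_*-\delta,r_*+\delta]$ and stays there. The process settles at the edge of stability, and the individual parameters fit the remaining part of each label.

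## 8. Conclusion

For the absolute loss with logistic label noise, the signs of the noisy residuals behave as an Ising model in equilibrium, and secondary gradient descent lowers its free energy. Cooper's perpendicularity hypothesis is the case of independent spins. The trace of the Hessian and the steepest slope are the high and low temperature limits of one function. Within our class of losses and noise, the existence of such a function for all nonresonant models characterizes this single pair.

There are limits to what we have proved. At resonant points, which include all points of a regular model, Theorem 1 is an estimate. It is informative only when $\beta\gamma$ is small, and we have not determined the exact drift there. We let $\tau\to0$ before letting $\beta$ or $N$ grow, so the limit $\beta\to\infty$ need not describe the noiseless iteration of [C18]. Finally, Theorem 2 concerns full-batch descent with Lipschitz losses and analytic noise. It would be interesting to extend the classification to losses of quadratic growth, where $L_2$ is a second example.
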